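# The Lyapunov Exponent and Lower Spectral Radius Cannot Be Approximated Even When Two Matrices Differ Only in the Sign of One Entry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close two matrices can be in the hardness theorems of Tsitsiklis and Blondel. No algorithm approximates the lower spectral radius or the largest Lyapunov exponent of the pairs, of unrestricted size, formed by a {0,1} matrix and a copy of it in which a single 1 is replaced by −1. Unless P = NP, the joint spectral radius of two {0,1} matrices that differ in two entries is not polynomial-time approximable. The negative sign in the first result and the second entry in the second are both necessary.

## 1. Introduction

Let $\Sigma$ be a pair of real square matrices, and let $\Pi_k$ range over the products of $k$ factors from $\Sigma$. The *joint* and *lower spectral radii* of $\Sigma$ are
$$\bar\rho(\Sigma)=\lim_{k\to\infty}\max\|\Pi_k\|^{1/k},\qquad \underline\rho(\Sigma)=\lim_{k\to\infty}\min\|\Pi_k\|^{1/k}=\inf_k\min\|\Pi_k\|^{1/k}.$$
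We use the maximum row sum norm. Suppose that the factors are drawn independently from a distribution $P$ that is *nontrivial*, meaning that both matrices have positive probability. The *largest Lyapunov exponent* is then $\lambda=\lim k^{-1}E\log\|\Pi_k\|$, and $\rho_P=e^\lambda$ satisfies $\underline\rho\le\rho_P\le\bar\rho$. The pair is *mortal* if some product is zero, and in that case $\rho_P=0$.

Tsitsiklis and Blondel [TB] proved two theorems about these quantities. By the first, unless P = NP, $\bar\rho$ is not *polynomial-time approximable* for {0,1} matrices: it cannot be found with relative error $\varepsilon$ in time polynomial in the bit size of $\Sigma$ and $\varepsilon$. The second concerns *$(K,L)$-approximation algorithms* for a function $\rho$. For fixed $K>0$ and $0<L<1$, these return a number within $K+L\rho(\Sigma)$ of $\rho(\Sigma)$. The theorem says that no function between $\underline\rho$ and $\rho_P$ has such an algorithm on integer pairs, even if one matrix is diagonal. On {0,1} pairs it excludes polynomial-time algorithms, unless P = NP.

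The second theorem rests on the undecidability of mortality [P], [BT], and later work has reduced the dimension needed for this. Mortality is undecidable for pairs of size 15 [CHHN] and for large families of size 2 [QSDL]. It is decidable for nonnegative matrices. As for $\bar\rho$, Blondel and Nesterov [BN] give a polynomial-time algorithm for pairs at each fixed $\varepsilon$, and note that the reduction of [TB] also excludes running times polynomial in $1/\varepsilon$.

We consider a different parameter, the amount by which the two matrices differ. In a switched system often very little is switched: one link fails, or one gain changes sign. The random Fibonacci sequence $y_t=y_{t-1}\pm y_{t-2}$, whose growth rate Viswanath [V] computed, is of this kind. Its matrices are a {0,1} matrix and the same matrix with one sign changed. One could hope that such pairs escape the negative results.

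Our main result (Theorem 3) shows that they do not. Fix rationals $p<q$, and consider pairs that have the same {0,1} entries everywhere except in one position, where they have the values $p$ and $q$. *The undecidability theorem of [TB] holds for this class if and only if $p<0$.* Here the size of the matrices is part of the input; it can be fixed if the common entries are allowed to be any nonnegative integers. As a corollary, it is undecidable whether a {0,1} matrix and the matrix $\operatorname{diag}(-1,1,\dots,1)$ have a stable product.

Most of the work goes into Theorem 2, which says that mortality is undecidable for two scalar linear recurrences of fixed order, one of which is $y_t=y_{t-1}$. Recurrences switched by a finite automaton are studied in [HKPY]. Here the switching is unconstrained, and we know of no published undecidability result for mortality of pairs whose difference has rank one.

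We begin with the easier question for the joint spectral radius. For {0,1} pairs, hardness appears exactly when two entries may differ (Theorem 1).

## 2. Approximability of the Joint Spectral Radius When Two Entries Differ

The following lemma turns terms of rank one into single entries. A related reduction to {0,1} matrices appears in [JB].

**Lemma 1.** *Let $G$ be a square matrix and let $u_i,v_i$ be finitely many vectors, all with nonnegative integer entries. In time polynomial in their size written in unary, one can construct a matrix $A(x)$ in which each variable $x_i$ occupies one entry and all other entries are in $\{0,1\}$, with the following property. For any two real values of the vector $x$, the corresponding pairs*
$$\Sigma=\Big\{G+\sum_i x_iu_iv_i^T\Big\},\qquad \Sigma'=\{A(x)\}$$
*satisfy $\bar\rho(\Sigma')^5=\bar\rho(\Sigma)$ and $\underline\rho(\Sigma')^5=\underline\rho(\Sigma)$, and one is mortal if and only if the other is.*

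**Proof.** Take one main node for each coordinate. Join node $k$ to node $j$ by $G_{jk}$ paths of length five. For each $i$, add an edge of weight $x_i$ between two new nodes $\alpha_i$ and $\omega_i$. Add $(v_i)_k$ paths of length two from $k$ to $\alpha_i$, and $(u_i)_j$ paths of length two from $\omega_i$ to $j$. All these paths have new interior nodes and edges of weight one. Let $A(x)$ be the weighted adjacency matrix, with columns indexed by the tails of the edges.

The graph has five layers, visited cyclically, and the main nodes form one of them. A product of $5k$ factors from $\Sigma'$ is therefore block diagonal. Its block on the main nodes is a product of $k$ factors from $\Sigma$, with $x$ read at every fifth position, and every such product occurs. Each other block is a product of $k-1$ factors from $\Sigma$, again read at every fifth position, multiplied on both sides by bounded matrices. This proves the formula for $\bar\rho$, the inequality $\underline\rho(\Sigma')^5\ge\underline\rho(\Sigma)$, and that mortality passes from $\Sigma'$ to $\Sigma$.

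Conversely, take a product $\Pi$ from $\Sigma$, add an arbitrary factor at each end, and repeat each value of $x$ five times. Every block of the resulting product from $\Sigma'$ equals $\Pi$ multiplied on both sides by bounded matrices. The remaining claims follow. ∎

**Theorem 1.** *For pairs of $\{0,1\}$ matrices that differ in one entry, $\bar\rho$ and $\underline\rho$ are polynomial-time approximable. For pairs of $\{0,1\}$ matrices that differ in two entries, neither can be approximated with relative error $\varepsilon$ in time polynomial in the size and in $1/\varepsilon$, unless P = NP.*

**Proof.** If one entry differs, then $0\le A_0\le A_1$ entrywise after relabelling. Hence $\underline\rho$ and $\bar\rho$ are the ordinary spectral radii of $A_0$ and $A_1$.

For the second claim, take a graph on $\{1,\dots,m\}$ with clique number $\omega$. We first turn it into a set of distances, an idea used for circulant graphs in [CGV]. Put $M=3m^3+1$ and $a_i=i+i^2M+i^3M^2$. By Newton's identities, a sum of three of the $a_i$ determines its terms. Let $D$ be the set of numbers $|a_i-a_j|$ for which $ij$ is an edge.

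The largest set of integers with all distances in $D$ has size $\omega$. Indeed, a clique gives such a set. Conversely, translate such a set so that it contains zero. Its other elements have the form $a_i-a_j$ for ordered edges $(i,j)$. By the uniqueness of triple sums, any two of these ordered edges share their first endpoint or share their second endpoint, and their remaining endpoints are adjacent. All of them must then share the same endpoint, which gives a clique of the same size.

Let $n=2m(a_m+1)$. For $1\le d\le n$ and $\sigma,\tau\in\{0,1\}$ put
$$w_d(\sigma,\tau)=1-\sigma\tau\,[d\notin D]+\tau\,[d=1]\in\{0,1,2\}.$$
For a binary sequence, the sum $\sum_{t\le k}\sum_d w_d(\sigma_{t-d},\sigma_t)$ equals, up to boundary terms, $nk$ plus the number of ones minus the number of bad pairs. A bad pair consists of two ones at a distance that is at most $n$ and is not in $D$.

Deleting a member of a bad pair does not decrease this count, so in maximizing it we may assume there are no bad pairs. Then $n$ consecutive positions contain at most $\omega$ ones. On the other hand, a clique can be repeated with period $n+a_m+1$. The largest limiting average is therefore $n+\mu$, where
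$$\omega-\tfrac12\le n\mu\le\omega .$$

Now consider the switched recurrence
$$y_t=y_{t-1}+\theta\sum_{d=1}^n w_d(\sigma_{t-d},\sigma_t)\,y_{t-d}.$$
Store $y_t$ in one of two delay lines of length $n$, according to $\sigma_t$, and store zero in the other. The two transition matrices are then $G+u_\sigma v_\sigma^T$, $\sigma=0,1$, where $G$ shifts the delay lines and all entries are nonnegative.

Start from the state with all entries one. After $2n$ steps the ratios $y_t/y_{t-1}$ lie in $[1,1+2n\theta]$, and so eventually
$$\log(y_t/y_{t-1})=\theta\sum_d w_d(\sigma_{t-d},\sigma_t)+O(n^3\theta^2).$$
Thus $\log\bar\rho=\theta(n+\mu)+O(n^3\theta^2)$. Take $1/\theta=Cn^4$ for a large integer constant $C$. An approximation of $\bar\rho$ with relative error $O(\theta^2)$ then determines $\omega$.

Multiply both matrices by $1/\theta$ and apply Lemma 1 with $x=(1,0)$ and $x=(0,1)$. This proves the claim for $\bar\rho$. For $\underline\rho$, replace $w_d$ by $2-w_d$. ∎

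## 3. Mortality of Two Linear Recurrences

Given rationals $b_1,\dots,b_n$, we build a sequence by choosing at each time between two rules:
$$\text{hold:}\quad y_t=y_{t-1};\qquad\qquad \text{update:}\quad y_t=\tfrac12y_{t-1}+\sum_{j=1}^n b_j\,(y_{t-j}-y_{t-j-1}).$$
Let $C_0$ and $C_1$ be their companion matrices of size $n+1$. They differ only in the first row.

**Theorem 2.** *For $n=220003$, no algorithm decides from $b_1,\dots,b_n$ whether $\{C_0,C_1\}$ is mortal.*

We take $b_j=Z\beta_j+\gamma_j$ with $Z$ large. If the updates follow a prescribed schedule, the terms containing $Z$ cancel and the remaining terms carry out a computation. Any other schedule has to be prevented from reaching zero.

In [QSDL], illegal products are controlled by an error set from which there is no return. That cannot be arranged here, because a schedule and its reversal always produce the same final value. We therefore estimate each schedule from both ends.

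### 3.1. Schedules

Start from the constant sequence 1. A nonempty finite set of update times is described by the word $w$ of gaps between successive updates; the empty word $\emptyset$ describes a single update. Let $Y(w)$ be the value of $y$ after the last update.

The matrix $C_0^n$ replaces every coordinate by the first one. If $Y(w)=0$, we obtain a zero product by placing $n$ holds before and after the schedule. The converse is immediate. Hence
$$\{C_0,C_1\}\text{ is mortal}\iff Y(w)=0\text{ for some }w.\tag{1}$$

The *jump* at time $t$ is $y_t-y_{t-1}$. For a word $u$, let $\delta_a(u)$ be the jump of *age* $a$, that is, the jump $a$ steps before the last update. It is zero if no update occurs at that time. Write $\delta(u)=\delta_0(u)$, and write $\delta'(u)$ for the jump at the last update but one. With $b_j=0$ for $j>n$, the update rule reads
$$\delta(ug)=-\tfrac12Y(u)+\sum_{a\ge0}b_{g+a}\,\delta_a(u).\tag{2}$$
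We denote the reversal of a word $v$ by $\tilde v$.

**Lemma 2.** *We have $Y(\tilde w)=Y(w)$ and*
$$Y(ug\tilde v)=Y(u)Y(v)-2\sum_{a,a'\ge0}b_{g+a+a'}\,\delta_a(u)\,\delta_{a'}(v).\tag{3}$$

**Proof.** Add the times $-\infty$ and $+\infty$ to the update times. Give a step from $t$ to $t'>t$ the weight $b_{t'-t}-\frac12$, with $b_\infty=0$. Regard the initial value 1 as a jump at $-\infty$.

By (2), each jump is the weighted sum of all earlier jumps. It is therefore the sum, over the increasing chains from $-\infty$ to its time, of the products of their weights. The same sum over chains from $-\infty$ to $+\infty$ equals $-\frac12Y(w)$, and it is invariant under reversal.

Every such chain crosses the gap $g$ in exactly one step. Sum over the endpoints of that step. The constant parts of its weight contribute $-\frac12Y(u)Y(v)$, and the other parts contribute the double sum in (3). ∎

### 3.2. The Reduction

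Post's correspondence problem is undecidable for five pairs of words [N]. We use the standard encoding, which goes back to [P]. Write the words over $\{1,2\}$, let $[U]$ be the value of $U$ in base three, and associate with a pair $(U,V)$ the matrix
$$\begin{pmatrix}3^{|U|}&0&[U]\\0&3^{|V|}&[V]\\0&0&1\end{pmatrix}.$$
List each matrix twice. Scale the resulting matrices $M_1,\dots,M_{10}$ so that their norms are at most a small constant $\eta$.

Call $e_1,\dots,e_\ell\in\{1,\dots,10\}$ *admissible* if $\ell\ge1$ and consecutive letters differ. Put $x_0=(0,0,1)^T$ and $x_k=M_{e_k}x_{k-1}$. The instance is solvable if and only if $(x_\ell)_1=(x_\ell)_2$ for some admissible sequence.

**Slots.** Set
$$W=22000,\qquad T=8W+1,\qquad n=10W+3,\qquad \star=n-1.$$
We add an initial letter 0 and a final letter 11. Letter 0 has two *slots*, at positions 0 and 1. Each letter $e=1,\dots,10$ has five slots $(e,1),\dots,(e,5)$, and letter 11 has one slot $(11,1)$. For $e\ge1$ the position of $(e,i)$ is
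$$4z_\nu+(i\bmod2),\qquad\text{where }\ \nu=5(e-1)+i,\quad z_\nu=106\nu+(\nu^2\bmod53).$$
The nonzero differences of $z_0,\dots,z_{52}$ are all distinct [ET]. Thus all positions lie in $[0,W]$, and an ordered pair of different slots is determined by the difference of their positions.

The *run* of an admissible sequence is the following schedule. Put $e_0=0$ and $e_{\ell+1}=11$. There is one update at time $-\star$. Then, for $k=0,\dots,\ell+1$, there is a *block* of updates at the times $kT$ plus the positions of the slots of $e_k$.

The word of a run is called *complete*, and its prefixes are called *legal*. A legal word of length at least two that is not complete is called *running*. A complete word begins with the gaps $\star,1$. We call a number *special* if it occurs as a later gap of a complete word. The construction gives three facts.

- **(F1)** In a run, distances within a block are at most $W$, and distances between adjacent blocks lie in $[T-W,T+W]$. Each such distance determines its two slots. The first update is at distances $\star$ and $n$ from the updates of block 0. All other distances exceed $n$.
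- **(F2)** If a running word $u$ ends at the slot from which a special gap $g$ starts, then $ug$ is legal.
- **(F3)** Special gaps are odd and exceed 1. If each of $g,g'$ is special or equal to 1, then $g+g'$ is not special, and it is either at most $n-2$ or greater than $n$.

**Prescribed values.** Let $H=1000$. For $1\le e\le10$ put $h(e,i)=5(e-1)+i$ when $i\le4$, and choose $h(e,5)$ so that $\sum_i h(e,i)=H$. Give the second slot of letter 0 the exponent $h=H$. These exponents are distinct positive integers.

Let $R$ be a large integer and $B_k=R^{kH}/2$. We want a run to produce the following values:

- $B_0=\frac12$ at the first update;
- $\frac{11}{20}$ and then $B_1$ in block 0;
- $B_kR^{h(e_k,1)+\dots+h(e_k,i)}+(x_k)_i$ at slot $i$ of block $k$, for $1\le k\le\ell$, where $(x_k)_4=(x_k)_5=0$;
- $(x_\ell)_1-(x_\ell)_2$ at the last update.

We choose $R$ first, then $\eta\le1$ small in terms of $R$, and finally any rational $Z$ that is large enough in terms of $R$. The symbol $o(1)$ refers to $R\to\infty$. The notation $x\asymp y$ means that $x/y$ lies between positive absolute constants, and the constants in $O_R$ depend only on $R$. All estimates are uniform in the words and in the instance, so the parameters can be fixed once and for all.

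Apart from the first and last updates, the prescribed jumps are positive. The jump at a slot $\sigma$ that has an exponent is $\asymp R^{h(\sigma)}$ times the preceding jump.

**Lemma 3.** *One can compute rationals $\beta_j,\gamma_j$, independent of $Z$, such that every run takes the prescribed values when $b_j=Z\beta_j+\gamma_j$, and:*

1. *$\beta_1=1$, $\beta_\star=0$, $\beta_n=\frac1{10}$, $\gamma_\star=-\frac35$, $\gamma_n=0$, and all $\gamma_j=O_R(1)$.*
2. *If $j\le n-2$ is not special, then $\beta_j=1+o(1)$ for $j<4W$, and $\beta_j=2+o(1)$ for $j\ge4W$.*
3. *If $j$ is a special gap starting at the slot $\sigma$, then $-\beta_j\asymp R^{-h(\sigma)}$.*

**Proof.** Write $d_t$ for the prescribed jump at time $t$. It suffices to have, at each update,
$$\sum_j\beta_jd_{t-j}=0,\qquad \sum_j\gamma_jd_{t-j}=d_t+\tfrac12y_{t-1}.\tag{4}$$
The first two jumps are $-\frac12$ and $\frac1{20}$. The values in item 1, with a suitable $\gamma_1$, satisfy (4) at the first three updates.

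Consider an update in block $k\ge1$. The jumps and the value occurring in (4) are linear forms in $X=(B_k,x_{k-1})$, and these forms depend only on $e_{k-1}$ and the current slot. Conversely, each coordinate of $X$ is a linear combination of the jumps of block $k-1$, with coefficients depending only on $R$ and $e_{k-1}$. For $k=1$ this holds because $X$ and the jumps are fixed numbers. For $k\ge2$ the fifth jump gives $B_k$, and then the first three give $x_{k-1}$.

By (F1), the coefficients for the distances from block $k-1$ to the current slot occur for no other choice of preceding letter and current slot. We call them *private*. They allow us to add any linear form in $X$ to either left-hand side of (4). We use them to solve the second equation, and set all remaining $\gamma_j$ to zero.

For the first equation, begin with $\beta_j=1$ or $2$, as in item 2, for nonspecial $j$. Temporarily replace all the $x_k$ by zero, and solve for the coefficient of the gap just before the current update. At the first slot of a block this coefficient is private. At a later slot, the preceding block contributes $2(B_k-B_{k-1})$ whatever its letter is, so the solution does not depend on that letter. The coefficients are thus well defined. Each is minus the weighted sum of the older jumps divided by the latest jump, which gives item 3.

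Now restore the $x_k$. For $k\ge2$, the vector $x_{k-1}$ enters only the first four jumps of block $k-1$. These all have weight 2, and their sum does not involve $x_{k-1}$. Hence there is no error at the first slot of block $k$. At a later slot the error is a linear form in $x_k=M_{e_k}x_{k-1}$ with bounded coefficients. We cancel it by changing the private coefficients, which here belong to nonspecial distances, by $O_R(\eta)$. For small $\eta$ item 2 remains true. ∎

By Lemma 3, a complete word has $Y=0$ exactly when it encodes a solution of the instance. It remains to exclude other zeros.

### 3.3. Arbitrary Schedules

Call a gap *ordinary* if it is at most $n$ and differs from $\star$. When $\delta(u)\ne0$, put
$$s(u)=\frac{Y(u)}{\delta(u)},\qquad r(u)=-\frac{\delta'(u)}{10\,\delta(u)}.$$
The prescribed values show that
$$\begin{aligned}
&s(u)=1+o(1),&&\delta'(u)/\delta(u)\asymp R^{-h(\sigma)}&&\text{if $u$ is running and ends at $\sigma$,}\\
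&s(u)=o(1),&&\delta'(u)/\delta(u)=-1+o(1)&&\text{if $u$ is complete.}
\end{aligned}\tag{5}$$
In both cases, the jumps of age less than $n$ other than the last two have total size $o(|\delta'(u)|)$.

For the gap $\star$, equation (2) becomes
$$\delta(u\star)=-\tfrac12Y(u)-\tfrac35\delta(u)+\tfrac Z{10}\,\delta'(u)\,[u\text{ ends in }1].\tag{6}$$
If $u$ does not end in 1 and $6+5s(u)\neq0$, this gives
$$r(u\star)=\frac1{6+5s(u)},\qquad s(u\star)=\frac{6-5s(u)}{6+5s(u)}.\tag{7}$$
In particular:

| $u$ | $\emptyset$ | $\star$ | $\star\star$ | $\star\star\star$ |
|---|---|---|---|---|
| $s(u)$ | $-1$ | $11$ | $-49/61$ | $611/121$ |
| $r(u)$ | | $1$ | $1/61$ | $61/121$ |

We need two further kinds of word, both with $\delta(u)\ne0$.

- A word is *quiet* if it ends in $\star$, $s(u)\in[-\frac23,6]$, and $r(u)\in[\frac1{36},\frac38]$.
- A word is *loud* if $|Y(u)-\delta(u)|$ and all $|\delta_a(u)|$ with $0<a<n$ are at most $Z^{-1/2}|\delta(u)|$. If it ends in 1, we also require $Z|\delta'(u)|\le3|\delta(u)|$.

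Call a word *tame* if it is running, complete, quiet, loud, or one of the four words in the table. A tame word satisfies $|Y(u)|\le11|\delta(u)|$ and $|\delta_a(u)|\le10|\delta(u)|$ for $a<n$. For tame $u$ and $v$ put
$$S(u,g,v)=\sum_{a,a'\ge0}\beta_{g+a+a'}\,\frac{\delta_a(u)\,\delta_{a'}(v)}{\delta(u)\,\delta(v)},$$
where $\beta_j=0$ for $j>n$.

**Lemma 4.** *Let $u,v$ be tame, let $g$ be ordinary, and suppose that neither $ug$ nor $vg$ is legal. Then $|S(u,g,v)|\ge R^{-H-1}$. If $g=1$ and $v=\emptyset$, then $|S(u,g,v)|\ge\frac25$.*

**Proof.** The term $a=a'=0$ is $\beta_g$. The *contribution* of $u$ is the sum of the terms with $a>0=a'$, and similarly for $v$. The terms with $a,a'>0$ are *mixed*.

All terms involving an older jump of a loud word are $O(Z^{-1/2})$, and we may ignore them. A word $u$ ending in $\star$ contributes $-r(u)$ if $g=1$ and nothing otherwise, and it produces no mixed terms. If the last gap $g'$ of a word satisfies $g+g'>n$, then all terms involving its older jumps vanish.

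The last gap of a complete word is at least $T-W$, so two complete words produce no mixed terms. In the remaining cases one of the words is running, and the mixed terms are $o(1)$ by (5).

*Case 1: $g$ is not special.* A running word contributes $o(1)$. A complete word with last gap $g'$ contributes $-\beta_{g+g'}+o(1)$. This vanishes unless $g\le n-(T-W)<4W$, and $\beta_{g+g'}$ is always within $o(1)$ of $0$, $\frac1{10}$ or $2$.

If $g\ge4W$, we get $S=\beta_g+o(1)\ge\frac1{10}-o(1)$. If $g<4W$, we get
$$S=1-\xi-\xi'+o(1),\qquad \xi,\xi'\in[0,\tfrac38]\cup\{\tfrac{61}{121},\,2\}.$$
The value $r(\star)=1$ does not occur, because $\star1$ is legal. It follows that $|1-\xi-\xi'|\ge\frac1{121}$. If $v=\emptyset$, then $\xi'=0$ and $|1-\xi|\ge\frac{60}{121}>\frac25$.

*Case 2: $g$ is special and starts at the slot $\sigma$.* Since $g\ne1$, only running or complete words with $g+g'\le n$ contribute. By (F3), item 2 of Lemma 3 applies to $g+g'$. If a complete word contributes, its contribution is $-2+o(1)$, and so $S\le-2+o(1)$.

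Otherwise each contributing word is running. It ends at a slot $\tau\ne\sigma$, by (F2), and its contribution is positive and $\asymp R^{-h(\tau)}$. Mixed terms occur only if both words contribute, and they are then bounded by a constant times the product of the two contributions. Finally, $-\beta_g\asymp R^{-h(\sigma)}$.

Different slots have different exponents. The terms of largest order are therefore either $\beta_g$ alone, or one or two positive contributions. They cannot cancel, and all exponents are at most $H$. ∎

**Lemma 5.** *Every word with gaps at most $n$ is tame. Every such word that ends in $\star$ is quiet, except possibly $\star$, $\star\star$, $\star\star\star$ and $\star1\star$. The last of these is loud.*

**Proof.** We use induction on the length. Let $u$ be tame.

Suppose that $g$ is ordinary. Legal words are tame, so assume that $ug$ is not legal. By (2),
$$\delta(ug)=\delta(u)\big(Z\,S(u,g,\emptyset)+O_R(1)\big).$$
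The one-letter word $g$ is not legal, so Lemma 4 applies and shows that $ug$ is loud. Its second assertion gives the extra condition required when $g=1$.

Now append $\star$. Suppose first that $u$ does not end in 1. The words $\emptyset$, $\star$ and $\star\star$ are covered by the table. Every other tame word has $s(u)\in[-\frac23,6]$. Then (7) gives $r(u\star)\in[\frac1{36},\frac38]$ and $s(u\star)\in[-\frac23,\frac72]$, so $u\star$ is quiet.

If $u$ ends in 1, then it is loud or equal to $\star1$. If it is loud, (6) gives $\delta(u\star)/\delta(u)\in[-\frac32,-\frac34]$. Hence $r(u\star)\in[\frac1{15},\frac2{15}]$ and $|s(u\star)|\le\frac12$, so $u\star$ is quiet. Finally, (6) gives
$$\delta(\star1\star)=Z/200+O_R(1).\tag{8}$$
The earlier jumps and values of this schedule are $O_R(1)$, so $\star1\star$ is loud. ∎

**Proof of Theorem 2.** By (1) and Lemma 3, the pair is mortal if the instance is solvable. For the converse, note that by (3) the value $Y$ factors at any gap greater than $n$. It is therefore enough to prove the following statement: *if all gaps of $w$ are at most $n$, and neither $w$ nor $\tilde w$ is complete, then $Y(w)\ne0$.*

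Suppose first that $w$ consists only of stars. Starting from $s(\emptyset)=-1$, formula (7) shows that $s(w)$ has denominator prime to 5 and is congruent to $\pm1$ modulo 5. Hence $Y(w)\ne0$.

Otherwise, consider the factorizations $w=ug\tilde v$ with $g$ ordinary. If for one of them neither $ug$ nor $vg$ is legal, then (3) and Lemmas 4 and 5 give
$$Y(w)=-2\delta(u)\delta(v)\big(Z\,S(u,g,v)+O_R(1)\big)\ne0 .$$

We may thus assume that $ug$ or $vg$ is legal in every such factorization. After reversing $w$ if necessary, there is one in which $ug$ is legal. Choose it with $u$ as long as possible. Then either $u=\star$ and $g=1$, or $u$ is running and $g$ is special.

If $v$ is empty, then $w$ is running and $Y(w)\neq0$ by (5). Assume that $v$ is not empty, and let $g'$ be its last gap. By the choice of $u$, every ordinary gap of $v$ ends a legal prefix of $v$. So $v$ is running, is complete, or ends in $\star$. In particular $s(v)\in[-\frac{49}{61},11]$.

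Separate the terms with $a'=0$ in (3) and apply (2). This gives
$$Y(w)=Y(u)\big(Y(v)-\delta(v)\big)-2\delta(v)\delta(ug)-2\Theta,\tag{9}$$
where $\Theta$ is the part of the double sum with $a'>0$. The first two terms are $O_R(|\delta(u)\delta(v)|)$. There are three cases.

*(a) $g+g'>n$.* Here $\Theta=0$, and
$$\frac{Y(w)}{Y(u)\delta(v)}=s(v)-1-2\,\frac{\delta(ug)}{Y(u)}.$$
If $ug$ is running, then $\delta(ug)/Y(u)\ge R/2$ and the right-hand side is negative. If $ug$ is complete, then $\delta(ug)/Y(u)=-1+o(1)$ and the right-hand side is $s(v)+1+o(1)>0$.

*(b) $g+g'\le n$ and $g'\ne\star$.* Here $v$ is running or complete, and (F3) gives $\beta_{g+g'}\ge1-o(1)$. The older jumps of $u$ that enter $\Theta$ are $o(|\delta(u)|)$; when $u=\star$ there are none. Thus
$$\Theta=Z\,\delta(u)\delta'(v)\big(\beta_{g+g'}+o(1)\big)+O_R(|\delta(u)\delta(v)|).$$
By (5), $|\delta'(v)|\ge R^{-H-1}|\delta(v)|$. Hence $\Theta$ dominates (9) when $Z$ is large.

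*(c) $g+g'\le n$ and $g'=\star$.* Here $g=1$ and $u=\star$, so $\Theta=(Z/200)\,\delta'(v)$. If $v\ne\star1\star$, then Lemma 5 and the table give $r(v)\ge\frac1{61}$, and again $\Theta$ dominates. If $v=\star1\star$, then $\delta'(v)=\delta(ug)=\delta(\star1)$. Equations (8) and (9) then give
$$Y(w)=-\tfrac{Z}{50}\,\delta(\star1)+O_R(1)\ne0 .$$

This proves the statement and the theorem. ∎

## 4. Approximability of the Lower Spectral Radius and the Lyapunov Exponent When One Entry Differs

For rationals $p<q$, let $\mathcal C(p,q)$ be the class of pairs of square matrices that have the entries $p$ and $q$, respectively, in one position, and have equal entries from $\{0,1\}$ in all other positions.

**Theorem 3.** *Fix rationals $p<q$, constants $K>0$ and $0<L<1$, and a nontrivial distribution $P$.*

1. *If $p\ge0$, then $\underline\rho$ is polynomial-time approximable on $\mathcal C(p,q)$.*
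2. *If $p<0$, then mortality is undecidable on $\mathcal C(p,q)$, and no function $\rho$ with $\underline\rho\le\rho\le\rho_P$ has a $(K,L)$-approximation algorithm on $\mathcal C(p,q)$. The same holds for matrices of one fixed size if the common entries may be arbitrary nonnegative integers.*

**Proof.** If $p\ge0$, both matrices are nonnegative and one dominates the other. Hence $\underline\rho$ is the spectral radius of the smaller one.

Let $p<0$, and take the pair $C_0,C_1$ constructed in Section 3. We first move all negativity into a term of rank one. For this we use a narrow cone around a dominant direction, as in positive realization theory (see [ADFB]).

Let $\mathbf e$ be the first unit vector. The difference $E=C_1-C_0$ has the form $\mathbf e\,(Zf+f')^T$. Here $f^T\mathbf e=\beta_1=1$, the entries of $f$ are bounded by an absolute constant, and $f'=O_R(1)$. Choose a rational basis whose vectors have average $\mathbf e$ and are so close to $\mathbf e$ that $f^T$ is at least $\frac12$ on each of them. This basis can be chosen independently of $Z$ and of the instance.

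In this basis $C_0$ is a fixed matrix, whereas every entry of $E$ is at least $(Z/2-O_R(1))/(n+1)$. Since $p<0$, the matrix
$$G=C_0-\frac{p}{q-p}\,E$$
is positive when $Z$ is large enough, and Section 3 allows every sufficiently large $Z$. With the positive rank-one matrix $F=E/(q-p)$ we have
$$C_0=G+pF,\qquad C_1=G+qF.$$

Choose a positive integer $N$ such that $NG$, $NC_0$ and $NC_1$ are integer matrices and $NF=uv^T$ for positive integer vectors $u,v$. Let $c>2K/(1-L)$ be an integer. Apply Lemma 1 to $c^5NG$, $c^5u$ and $v$, with $x=p$ and $x=q$. We obtain a pair $\Sigma'\in\mathcal C(p,q)$ that is mortal if and only if $\{C_0,C_1\}$ is.

In the mortal case $\rho_P(\Sigma')=0$. Otherwise every product of $NC_0$ and $NC_1$ is a nonzero integer matrix and has norm at least one, so Lemma 1 gives $\underline\rho(\Sigma')\ge c$. A $(K,L)$-approximation of $\rho(\Sigma')$ is at most $K$ in the first case, and at least $(1-L)c-K>K$ in the second. It would therefore decide Post's correspondence problem.

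If nonnegative integer weights are allowed, each bundle of parallel paths in Lemma 1 can be replaced by one weighted path. The size of the matrices then depends only on $n$. ∎

**Remarks.** 1. For $(p,q)=(-1,1)$ the joint spectral radius is simply the spectral radius of the {0,1} matrix in the pair. On this class, then, $\bar\rho$ is polynomial-time approximable while $\underline\rho$ and $\rho_P$ are not approximable at all. The choice $q=0$ shows that an arbitrarily small negative perturbation of one entry has the same effect on $\underline\rho$ and $\rho_P$.

2. Corollary 3 of [TB] states that the existence of a *stable* product, one with spectral radius below one, is undecidable for an integer matrix and a diagonal integer matrix. The diagonal matrix need not carry any information beyond its size.

**Corollary 1.** *Let $D=\operatorname{diag}(-1,1,\dots,1)$. Given a $\{0,1\}$ matrix $A$ of arbitrary size, it is undecidable whether some product of $A$ and $D$ is stable. For each nontrivial $P$, there is no $(K,L)$-approximation algorithm for $\rho_P(\{A,D\})$.*

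**Proof.** Take $(p,q)=(-1,1)$ in the construction above. The switched entry is the only nonzero entry of its row. After renumbering the nodes we therefore have $\Sigma'=\{A,DA\}$.

A product of $A$ and $D$ with $k$ factors equal to $A$ is a product of $k$ factors from $\Sigma'$, possibly followed by $D$. Hence $\{A,D\}$ is mortal if and only if $\Sigma'$ is. A stable integer matrix is nilpotent, so the first claim follows.

If $\Sigma'$ is not mortal, such a product has norm at least $c^k$, and so $\rho_P(\{A,D\})\ge c^{P(A)}$. Taking $c$ large gives the second claim. ∎

3. The growth rate of a random linear recurrence is inapproximable as well.

**Corollary 2.** *No function between $\underline\rho$ and $\rho_P$ has a $(K,L)$-approximation algorithm on irreducible pairs of integer companion matrices of size $220004$.*

**Proof.** Replacing $y_t$ by $(cN)^ty_t$, where $N$ clears all denominators, gives two integer recurrences. Their companion matrices are simultaneously similar to $c$ times an integer pair, and to $cNC_0$ and $cNC_1$. We again obtain $\rho_P=0$ in the mortal case and $\underline\rho\ge c$ otherwise.

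Suppose that $C_0$ and $C_1$ had a common invariant subspace other than zero and the whole space. Their difference has rank one, so they would agree on that subspace or on the quotient, and would share an eigenvalue. The eigenvalues of $C_0$ are 0 and 1. Zero is not an eigenvalue of $C_1$, because $b_n\ne0$. Neither is one, because the update rule halves a constant sequence. ∎

In particular, the restriction to irreducible matrices, which is raised in Section 3 of [TB], does not restore approximability.

4. Two questions remain open here. We have not tried to minimize the order in Theorem 2. Also, for {0,1} pairs that differ in two entries, Theorem 1 concerns small relative errors, and we do not know whether $(K,L)$-approximation of $\underline\rho$ is NP-hard for them.
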